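# Hölder Error Bounds up to a Line for All Nonconstant m-Accretive Operators in a Renormed Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a uniformly convex and 2-uniformly smooth norm on $\ell_2$, arbitrarily close to the usual one, in which an error bound follows from accretivity alone. There is $\gamma>0$, depending only on the norm, such that for every nonconstant m-accretive operator $M$ the $\eta$-approximate solutions of $b\in Mx$ in a bounded set lie within $C\eta^\gamma$ of a straight line. This is false even in the Euclidean plane, and the line cannot be replaced by the solution set. In this space the forward-backward method for an $\alpha$-inverse strongly accretive operator and an m-accretive operator, with constant step at most $\alpha$ and constant inertia at most $1/8$, converges strongly whenever their sum has a zero. No viscosity term and no summability condition are needed. The residual is $O(n^{-\beta})$ with a single exponent $\beta>1/2$, which is impossible for the Hilbert norm.

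**Mathematics Subject Classification:** 47H06, 47H09, 47J25, 46B03

**Keywords:** Accretive operator; error bound; forward-backward algorithm; inertial method; renorming

## 1. Introduction

Let $X$ be a real Banach space. We are concerned with the inclusion
$$0\in Ax+Bx, \tag{1.1}$$
where $A:X\to X$ is inverse strongly accretive and $B:X\to2^X$ is m-accretive. Two special cases will be used later.

**Example 1** For $A=0$, the solutions of (1.1) are the equilibria of the evolution equation $0\in u'+Bu$.

**Example 2** For $B=0$ and $A=I-T$, they are the fixed points of $T$.

The basic method for (1.1) is the forward-backward iteration
$$x_{n+1}=(I+rB)^{-1}(x_n-rAx_n). \tag{1.2}$$
In Hilbert space it has two known limitations. First, convergence may be only weak, as shown by Genel and Lindenstrauss [11] and Güler [14]; see also [2]. Second, the residual is $O(n^{-1/2})$, and the exponent cannot be improved [5, 10]. For the same rate for averaged mappings in general normed spaces, see [9].

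In uniformly convex and $q$-uniformly smooth spaces, López et al. [18] obtained strong convergence by adding an anchor term. Cholamjiak and Shehu [8] combined an anchor with the inertial step of Alvarez and Attouch [1]. Zhao and Chang [23] studied the viscosity version
$$\begin{cases}y_n=x_n+\theta_n(x_n-x_{n-1}),\\ x_{n+1}=\alpha_nf(y_n)+\beta_ny_n+\delta_n(I+r_nB)^{-1}(y_n-r_nAy_n),\end{cases} \tag{1.3}$$
under conditions that include $\sum\alpha_n=\infty$ and
$$\sum_n\theta_n\|x_n-x_{n-1}\|<\infty. \tag{1.4}$$

The other standard remedy keeps the algorithm and assumes an error bound, that is, an estimate of the distance to the solutions by a power of the residual [4, 22]. Such bounds are derived from additional structure of the operator, such as strong monotonicity or, in finite dimensions, semi-algebraicity.

Motivated by [23], we ask whether these limitations really belong to every infinite-dimensional space of the class considered there, or whether the geometry of the space can supply an error bound by itself. We construct a space $X$ in this class, almost isometric to $\ell_2$, and an exponent $\gamma\in(0,1/4]$ with the following properties.

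1. For every nonconstant m-accretive operator on $X$, the $\eta$-approximate solutions in a bounded set lie within $C\eta^\gamma$ of a line (Theorem 3.1).
2. Let $A$ be $\alpha$-inverse strongly accretive of order 2 and let (1.1) be solvable. Then (1.3), with $\alpha_n=\beta_n=0$, constant step $r\le\alpha$ and constant inertia $\theta\le1/8$, converges strongly without (1.4). Its residual is $O(n^{-1/(2-2\gamma)})$ (Theorem 3.2).
3. For the inertial proximal point method with a solution, constant $\theta\le1/8$ and nondecreasing steps satisfying $\sum r_n^{-\gamma}<\infty$, condition (1.4) holds automatically (Theorem 4.2).

The first property does not follow from compactness, since it fails in the Euclidean plane. We know of no earlier infinite-dimensional space that has it. The norm is built for this purpose, accretivity always refers to that norm, and $\gamma$ comes from a compactness argument and is not computed.

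Renormings have been used to obtain the existence of fixed points [17, 24]. Restrictions on fixed point sets in non-Euclidean norms were studied by Gruber [13] and by Beauzamy and Maurey [3], whose minimal points underlie our balanced sets. Our doubling argument is related in spirit to Kovalev's theorem [15] that $\delta$-monotone mappings are quasisymmetric; there the hypothesis is placed on the operator. The deep result on which we rely is the distortion theorem of Odell and Schlumprecht [21].

## 2. Preliminaries

Let $X$ be smooth, with normalized duality mapping $J$. An operator $M$ is *accretive* if $\langle u-v,J(x-y)\rangle\ge0$ for all $u\in Mx$ and $v\in My$. It is *m-accretive* if, in addition, $I+\lambda M$ is onto for every $\lambda>0$. The resolvents $J^M_\lambda=(I+\lambda M)^{-1}$ are then nonexpansive. If $T:X\to X$ is nonexpansive, then $I-T$ is m-accretive.

We call $M$ *constant* if there is $c$ with $Mx=\{c\}$ for all $x\in X$. A mapping $A$ is *$\alpha$-inverse strongly accretive of order 2* ($\alpha$-isa) if
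$$\langle Ax-Ay,J(x-y)\rangle\ge\alpha\|Ax-Ay\|^2 .$$

Throughout, $H$ is real $\ell_2$, with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. A subset of its unit sphere is *asymptotic* if it has distance zero from every infinite-dimensional subspace.

**Proposition 1** ([21]; see also [19]) For every $\delta>0$ there are asymptotic sets $C_1,C_2,\dots$ such that $|\langle x,y\rangle|\le\delta$ whenever $x\in C_k$, $y\in C_l$ and $k\ne l$.

**Proposition 2** ([16]) Every bounded uniformly continuous function on $H$ is a uniform limit of functions with bounded Lipschitz gradient.

The next proof uses the coding device of [20, 12].

**Lemma 2.1** There is an odd function $h:H\to\mathbb R$ with bounded Lipschitz gradient such that every infinite-dimensional subspace of $H$ contains a unit vector $y$ with $h(y)\ge3/4$.

**Proof** Take $\delta=1/100$ in Proposition 1, and replace $C_1$ by a countable dense subset. Choose an injection $k:C_1\to\{2,3,\dots\}$ and put
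$$D=\{(x+y)/\sqrt2:\ x\in C_1,\ y\in C_{k(x)}\}.$$
Let $d,d'\in D$ come from $(x,y)$ and $(x',y')$. Then $\big||d|^2-1\big|\le\delta$. Moreover, $2\langle d,d'\rangle\ge-2\delta$ if $x=x'$, and $2\langle d,d'\rangle\ge-1-3\delta$ if $x\ne x'$. Hence $|d+d'|^2\ge1-5\delta$, and $\operatorname{dist}(D,-D)\ge0.97$.

Every infinite-dimensional subspace has distance zero from $D$, so it contains a unit vector $y$ with $\operatorname{dist}(y,D)\le0.02$. At such a vector the bounded odd Lipschitz function
$$\min\{1,\operatorname{dist}(\cdot,-D)\}-\min\{1,\operatorname{dist}(\cdot,D)\}$$
is at least $0.93$. Approximate it within $0.1$ by Proposition 2, and take the odd part. ∎

**Lemma 2.2** For each $\sigma\in(0,1/2)$ there is $\tau_0>0$ with the following property. Let $U_1,U_2$ be self-adjoint operators on a Hilbert space with $U_j^2=I$ and $U_1U_2=-U_2U_1$. If a closed convex cone $K$ satisfies
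$$\operatorname{dist}((I\pm\sigma U_j)v,K)\le\tau_0|v|\qquad(v\in K,\ j=1,2)$$
for both signs, then $K=-K$.

**Proof** Multiplication gives
$$G:=(I+\sigma U_1)(I+\sigma U_2)(I-\sigma U_1)(I-\sigma U_2)=(1-2\sigma^2-\sigma^4)I+2\sigma^2N,$$
where $N=U_1U_2+\sigma(U_2-U_1)$ and $N^2=-(1-2\sigma^2)I$. Thus $G$ is a nonreal element of an algebra isomorphic to $\mathbb C$. The powers of a nonreal number positively span $\mathbb C$. Therefore $-I=\sum_{i=0}^lt_iG^i$, where $l$ and the numbers $t_i\ge0$ depend only on $\sigma$.

For $\tau_0\le1$, repeated use of the hypothesis now gives $\operatorname{dist}(-v,K)\le C_\sigma\tau_0|v|$ for all $v\in K$. Choose $\tau_0$ so that $C_\sigma\tau_0\le1/2$. Given $v\in K$, let $k$ be the point of $K$ nearest to $-v$. Then $v+k\in K$, and the point of $K$ nearest to $-(v+k)$ is $0$. So $|v+k|\le|v+k|/2$, and $-v=k\in K$. ∎

**Construction of the space.** Fix $\varepsilon\in(0,1/10]$. Write $H=H_1\oplus H_1$ and put
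$$U_1(x',x'')=(x',-x''),\qquad U_2(x',x'')=(x'',x'),\qquad \rho(x)=\langle U_1x,x\rangle .$$
We define three even functions on $H$.

(a) Choose four open intervals $I_{j,\pm}\subset[-1/2,1/2]$, $j=1,2$, with disjoint closures. Choose smooth functions $\chi_1,\chi_2$ with $\chi_j=\pm1$ and $\chi_{3-j}=0$ on $I_{j,\pm}$. Put
$$p_0(x)=\tfrac12\sum_{j=1}^2\chi_j(\rho(x))\langle U_jx,x\rangle .$$

(b) For odd $m\ge3$, choose linear isometries $V_m$ from the Hilbert tensor power $H^{\otimes m}$ into $H$, with mutually orthogonal ranges. Require $U_1V_m=V_m$ for $m\equiv1$ and $U_1V_m=-V_m$ for $m\equiv3\pmod 4$. With $c_m=2^{-m^2}$, put
$$p_1(x)=\sum_mc_m\langle V_mx^{\otimes m},x\rangle .$$

(c) Let $\psi:\mathbb R\to[-1,1]$ be smooth and odd, with $\psi=0$ on $[-1/4,1/4]$ and $\psi=1$ on $[1/2,\infty)$. Let $h$ be as in Lemma 2.1 and let $(e_k)$ be an orthonormal basis of $H$. Put
$$g=\psi\circ h,\qquad\Lambda(s)=\sum_{k\ge1}\frac{s^{2k-1}}{(2k-1)!}e_k,\qquad p_2(x)=\langle x,\Lambda(g(x))\rangle .$$

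Set $\hat p_i(x)=|x|^2p_i(x/|x|)$ and $\hat p_i(0)=0$. On the unit sphere,
$$\nabla\hat p_i(x)=\nabla p_i(x)+\big(2p_i(x)-\langle\nabla p_i(x),x\rangle\big)x. \tag{2.1}$$
Thus $\nabla\hat p_i$ is bounded and Lipschitz on the sphere. Being homogeneous of degree one, it is Lipschitz on $H$.

Let $L$ be the Lipschitz constant of $\nabla(\hat p_1+\hat p_2)$. Choose $\sigma\in(0,1/2)$ with $\sigma\operatorname{Lip}(\nabla\hat p_0)\le\varepsilon/2$. Then choose $\tau>0$ with $\tau L\le\varepsilon/2$ and $5\tau L\le\tau_0$, where $\tau_0$ comes from Lemma 2.2. Define
$$\Phi(x)=\tfrac12|x|^2+\sigma\hat p_0(x)+\tau\hat p_1(x)+\tau\hat p_2(x),\qquad\|x\|=\sqrt{2\Phi(x)},\qquad J=\nabla\Phi .$$
Since $\operatorname{Lip}(J-I)\le\varepsilon$,
$$(1-\varepsilon)|y|^2\le\|x+y\|^2-\|x\|^2-2\langle y,Jx\rangle\le(1+\varepsilon)|y|^2. \tag{2.2}$$
The function $\Phi$ is convex, even and 2-homogeneous, so $\|\cdot\|$ is a norm with duality mapping $J$. By (2.2) it is uniformly convex and 2-uniformly smooth, and $(1-\varepsilon)|x|^2\le\|x\|^2\le(1+\varepsilon)|x|^2$.

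**From now on, $X=(H,\|\cdot\|)$.**

Let $W\supset H$ be the Hilbert ultrapower of $H$ along a free ultrafilter on $\mathbb N$. Mappings that are Lipschitz on bounded sets extend to $W$ coordinatewise, and we keep their names. Inequality (2.2) persists. Each $V_m$ induces an isometry $W^{\otimes m}\to W$, because it preserves inner products of elementary tensors. The ranges remain orthogonal and remain in the same eigenspaces of $U_1$. Nonexpansiveness on $W$ refers to $\|\cdot\|$.

The following facts hold for unit vectors $x\in H$ and pass to $W$.

**(P0)** $\nabla p_0(x)\in\operatorname{span}\{U_1x,U_2x\}$. Moreover, $\nabla\hat p_0=\pm U_j$ on the open symmetric cone $\Omega_{j,\pm}=\{w\ne0:\rho(w/|w|)\in I_{j,\pm}\}$.

**(P1)** $\nabla p_1(x)=\sum_mc_m\big(V_mx^{\otimes m}+N_m(x)\big)$, where
$$\langle N_m(x),v\rangle=\sum_{i=1}^m\langle V_m(x^{\otimes(i-1)}\otimes v\otimes x^{\otimes(m-i)}),x\rangle .$$
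On a great circle, the $m$-th bracket is a trigonometric polynomial of degree at most $m$, bounded by $m+1$. Hence $\nabla p_1$ is real analytic on every great circle.

**(P2)** $\nabla p_2(x)=\Lambda(g(x))+\langle x,\Lambda'(g(x))\rangle\nabla g(x)$. If $|h(x)|<1/4$, then $\nabla\hat p_2(x)=0$.

Given finitely many $a_i\in W$ and positive weights $\lambda_i$ with sum one, their *barycenter* is the unique minimizer $y$ of $\sum\lambda_i\Phi(\cdot-a_i)$. It is characterized by $\sum\lambda_iJ(y-a_i)=0$. Since $\operatorname{Lip}(J-I)\le1/10$, moving each $a_i$ by at most $t$ moves $y$ by at most $2t$ in $|\cdot|$.

A nonempty closed set is *balanced* if it contains all barycenters of its points. The barycenter of two points is their usual convex combination, so balanced sets are convex. If $F$ is balanced and $a\in F$, then the tangent cone $\overline{\bigcup_{t>0}t(F-a)}$ is balanced, by homogeneity and continuity. If $K$ is a balanced cone, so is $K\cap(-K)$, because $J$ is odd.

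The next two lemmas are versions of known facts; compare [3, 6] and [7], respectively.

**Lemma 2.3** Let $T$ be nonexpansive on $X$ or on $W$, and let $y$ be a barycenter of points $a_i$ with $\|Ta_i-a_i\|\le\mu$ and $\|y-a_i\|\le D$. Then
$$(1-\varepsilon)|Ty-y|^2\le2D\mu+\mu^2 .$$
In particular, a nonempty fixed point set of a nonexpansive mapping on $W$ is balanced.

**Proof** By nonexpansiveness and (2.2),
$$(\|y-a_i\|+\mu)^2\ge\|Ty-a_i\|^2\ge\|y-a_i\|^2+2\langle Ty-y,J(y-a_i)\rangle+(1-\varepsilon)|Ty-y|^2 .$$
Multiply by $\lambda_i$ and add. ∎

**Lemma 2.4** If $E$ is a balanced linear subspace of $W$, then $J(E)$ is a linear subspace.

**Proof** Let $a,b\in E$, and let $z$ minimize $\Phi-\langle\cdot,Ja+Jb\rangle$ on $E$. Then $Jz-Ja-Jb\perp E$, so $0$ minimizes
$$y\mapsto\Phi(y+z)+\Phi(y-a)+\Phi(y-b)$$
on $E$. The minimizer on $W$ belongs to $E$, so it is also $0$. Hence $Jz=Ja+Jb$. Finally, $J(ta)=tJa$ for real $t$. ∎

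**Lemma 2.5** A balanced linear subspace $E\subset W$ of dimension at least two is infinite-dimensional and meets all four cones $\Omega_{j,\pm}$.

**Proof** Take orthonormal $x,y\in E$ and put $x(t)=x\cos t+y\sin t$. Let $G$ be the span of $x$, $y$ and the vectors $U_jx,U_jy$, so that $\dim G\le6$. Let $Y$ be the closure of the linear space $J(E)+G$.

Since $h$ is odd, it vanishes somewhere on the circle. By (2.1), (P0) and (P2), we have $Q(t):=\nabla p_1(x(t))\in Y$ for $t$ in some interval. By analyticity this holds for all $t$. Consequently the Fourier coefficients
$$q_m=\frac1{2\pi}\int_0^{2\pi}Q(t)e^{-imt}\,dt$$
belong to the complexification of $Y$.

Put $\omega=(x-iy)/\sqrt2$, so that $x(t)=(e^{it}\omega+e^{-it}\bar\omega)/\sqrt2$, and extend all multilinear maps complex-multilinearly. In (P1), terms of degree below $m$ do not contribute to $q_m$. Terms of degree above $m$ contribute at most $\sum_{k>m}(k+1)c_k=o(2^{-m/2}c_m)$. Therefore, along the odd integers,
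$$2^{m/2}c_m^{-1}q_m=V_m\omega^{\otimes m}+N_m(\omega)+o(1). \tag{2.3}$$

If $v$ is a real unit vector orthogonal to $x$ and $y$, the $m$ tensors $\omega^{\otimes(i-1)}\otimes v\otimes\omega^{\otimes(m-i)}$ are orthonormal. It follows that
$$\operatorname{dist}(\operatorname{Re}N_m(\omega),G)\le\sqrt m\,|V_m^*\omega| .$$
Since $\sum_m|V_m^*\omega|^2\le1$, the right side tends to zero along a subsequence of each of the classes $m\equiv1$ and $m\equiv3\pmod4$.

The vectors $w_m=\sqrt2\operatorname{Re}V_m\omega^{\otimes m}$ are orthonormal, because $\omega\perp\bar\omega$ and the ranges of the $V_m$ are orthogonal. By (2.3), $\operatorname{dist}(w_m,Y)\to0$ along both subsequences. Thus $Y$, and hence $J(E)$, is infinite-dimensional. So is $E$, since $J$ is bi-Lipschitz.

Now take seven large indices from one subsequence and approximate the corresponding $w_m$ by elements of $J(E)+G$. Some combination with a unit coefficient vector cancels the components in $G$. Hence $J(E)$ comes arbitrarily close to the unit sphere of either eigenspace of $U_1$.

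As $|Ja-a|\le|a|/10$, the space $E$ contains a point within $1/8$ of each of these two spheres. So $\rho$ takes values above $1/2$ and below $-1/2$ on the unit sphere of $E$. This sphere is connected, and the assertion follows. ∎

**Lemma 2.6** A balanced set $F\subset W$ containing three non-collinear points is an infinite-dimensional affine subspace.

**Proof** Assume $0\in F$, and let $Y$ be the closed span of $F$. If $Y$ were finite-dimensional, it would be the tangent cone of $F$ at a relative interior point, contrary to Lemma 2.5. Hence $\dim Y=\infty$.

Suppose $F\ne Y$. Take a point of $Y\setminus F$, and let $K$ be the tangent cone of $F$ at the point nearest to it in $|\cdot|$. Then $K$ is balanced and has closed span $Y$. It lies in a half-space of $Y$, so $K\ne Y$.

We may assume that $E=K\cap(-K)$ has dimension at least two. Indeed, suppose $\dim E\le1$. Then $Y\setminus E$ is connected, and $K\setminus E$ is a nonempty, proper, relatively closed subset of it. So some point of $K\setminus E$ is a limit of points of $Y\setminus K$. By continuity of the metric projection, some point of $Y\setminus K$ has its nearest point $a$ in $K\setminus E$. The tangent cone of $K$ at $a$ is balanced, differs from $Y$, and contains $K+\mathbb Ra$. Replace $K$ by this cone, and repeat once more if necessary.

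Fix $j$. By Lemma 2.5 there are $a\in E\cap\Omega_{j,+}$ and $b\in E\cap\Omega_{j,-}$. For $v\in K$ and small $t>0$, let $y\in K$ be the barycenter, with equal weights, of
$$tv+a,\qquad tv-a,\qquad b,\qquad-b .$$
At $t=0$ the barycenter is $0$, so $|y|\le2t|v|$. Insert (P0) in the barycenter equation. Since $\nabla(\hat p_1+\hat p_2)$ is odd and $L$-Lipschitz, we obtain
$$\big|2(I+\sigma U_j)(y-tv)+2(I-\sigma U_j)y\big|\le2\tau L\big(|y-tv|+|y|\big)\le10\tau Lt|v| .$$
That is,
$$|2y/t-(I+\sigma U_j)v|\le5\tau L|v|\le\tau_0|v| .$$
Interchanging $a$ and $b$ gives the corresponding estimate for $I-\sigma U_j$. By Lemma 2.2, $K$ is a subspace. Hence $K=Y$, a contradiction. ∎

**Lemma 2.7** Let $T:X\to X$ be nonexpansive and let $b\in W$. If $w\mapsto T(w+b)$ has three non-collinear fixed points in $W$, then $I-T$ is constant.

**Proof** Put $T_b=T(\cdot+b)$ and $A=I-T$. By Lemmas 2.3 and 2.6, $\operatorname{Fix}T_b=\xi+Z$, where $Z$ is an infinite-dimensional subspace.

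For $w\in W$, $z\in Z$ and $s\in\mathbb R$ we have $\|T_bw-\xi-sz\|\le\|w-\xi-sz\|$. Expand both squares at $-sz$ by (2.2) and let $s\to\pm\infty$. This gives $\langle T_bw-w,Jz\rangle=0$. Hence $d=T_b(w+z)-T_bw$ satisfies $\langle d-z,Jz\rangle=0$ and $\|d\|\le\|z\|$. By (2.2), $d=z$. Therefore
$$A(w+z)=Aw\qquad(w\in W,\ z\in Z). \tag{2.4}$$

We choose inductively an orthonormal sequence $(z_k)$ in $H$ such that
$$|A(x+tz_k)-Ax|\le2^{-k}\qquad(x\in H,\ |x|\le k,\ |t|\le k). \tag{2.5}$$
To do this, take a unit vector of $Z$ orthogonal to $z_1,\dots,z_{k-1}$, and represent it by a sequence of unit vectors of $H$ with the same property. By (2.4), the corresponding suprema over $x$ and $t$ tend to zero along the ultrafilter. One of the representatives can therefore serve as $z_k$.

Let $Y_n=\operatorname{span}\{z_k:k\ge n\}$. Let $Z_0\subset W$ consist of the classes of bounded sequences $(y_n)$ with $y_n\in Y_n$. Then $Z_0\perp H$. Telescoping (2.5) gives $|A(x+y)-Ax|\le2^{1-n}$ whenever $y\in Y_n$ and $|x|+|y|\le n$. So (2.4) also holds with $Z_0$ in place of $Z$.

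Fix $x,x'\in H$ and put $f=Ax-Ax'\in H$. For $y\in Z_0$, accretivity gives $\langle f,J(x-x'+sy)\rangle\ge0$ for all real $s$. Dividing by $|s|$ and letting $s\to\pm\infty$, we get $\langle f,Jy\rangle=0$. The vectors $y$, $U_1y$ and $U_2y$ are orthogonal to $H$. By (2.1), (P0) and (P2), it follows that
$$\langle f,\nabla p_1(y)\rangle+\langle f,\Lambda(g(y))\rangle=0\qquad(y\in Z_0,\ |y|=1). \tag{2.6}$$

Lemma 2.1, applied to each $Y_n$, gives a unit vector $y\in Z_0$ with $h(y)\ge3/4$. Consider a great circle of $Z_0$ through $y$. The second term of (2.6) is constant near $y$. The first is analytic, so it is constant on the whole circle. It is also odd, so it vanishes.

On this circle $g$ takes every value in $[-1,1]$. Hence $\langle f,\Lambda(s)\rangle=0$ for $|s|\le1$, and comparison of Taylor coefficients gives $f=0$. ∎

Call $(a_0,a_1,a_2)$ an *$r$-frame* if $|a_i-a_0-ru_i|\le r/4$ for $i=1,2$ and some orthonormal $u_1,u_2$. The map $(t_1,t_2)\mapsto\sum t_i(a_i-a_0)/r$ is then bounded below by $1-\sqrt2/4$.

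**Lemma 2.8** There is $\delta\in(0,1/8]$, depending only on $X$, with the following property. If $T:X\to X$ is nonexpansive and $\|Ta_i-a_i\|\le\delta r$ at the three points of an $r$-frame, then $\|Ty-y\|\le r/4$ for every $y$ in their affine plane with $|y-a_0|\le2r$.

**Proof** By translation and dilation we may take $a_0=0$ and $r=1$. If the claim fails, there are mappings $T_n$, frames with displacements at most $1/n$, and points $y_n$ that violate the conclusion. The $T_n$ induce a nonexpansive mapping of $W$ with three non-collinear fixed points. By Lemmas 2.3 and 2.6 it fixes their whole plane. This plane contains the class of $(y_n)$, since the coordinates of $y_n$ in its frame are bounded. But that point is moved by at least $1/4$. ∎

Finally, we adapt the energy estimate of Alvarez and Attouch [1].

**Lemma 2.9** Let $0\le\theta\le1/8$, $\xi_n\in X$ and $\Delta_n=\xi_n-\xi_{n-1}$. Suppose that
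$$\|\xi_{n+1}\|^2\le\|\xi_n+\theta\Delta_n\|^2-\tfrac13|\Delta_{n+1}-\theta\Delta_n|^2 .$$
Then $E_n=\|\xi_n\|^2-\theta\|\xi_{n-1}\|^2+\frac14|\Delta_n|^2$ satisfies
$$E_{n+1}\le E_n-\tfrac1{20}|\Delta_n|^2,\qquad E_n\ge\tfrac1{25}\big(\|\xi_n\|^2+|\Delta_n|^2\big).$$

**Proof** Apply (2.2) at $\xi_n$ with the increments $\theta\Delta_n$ and $-\Delta_n$. This gives
$$\|\xi_n+\theta\Delta_n\|^2\le(1+\theta)\|\xi_n\|^2-\theta\|\xi_{n-1}\|^2+1.1\,\theta(1+\theta)|\Delta_n|^2 .$$
Also,
$$|\Delta_{n+1}-\theta\Delta_n|^2\ge(1-\theta)|\Delta_{n+1}|^2-\theta(1-\theta)|\Delta_n|^2 .$$
The first assertion follows, because $(1-\theta)/3\ge1/4$ and $1.1\,\theta(1+\theta)+\theta(1-\theta)/3\le1/5$. The second follows from $\|\xi_{n-1}\|^2\le3\|\xi_n\|^2+1.65|\Delta_n|^2$. ∎

## 3. Main Results

We first prove the error bound.

**Theorem 3.1** Let $0<\varepsilon\le1/10$ and let $X$ be the uniformly convex and 2-uniformly smooth space constructed above. There is $\gamma\in(0,1/4]$ with the following property. For every nonconstant m-accretive operator $M$ on $X$ and every $R\ge1$ there is $C$ such that, whenever $\|b\|\le R$ and $\eta>0$, the set
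$$\{x:\ \|x\|\le R\text{ and }\|u-b\|\le\eta\text{ for some }u\in Mx\} \tag{3.1}$$
lies within distance $C\eta^\gamma$ of a straight line. The line may depend on $b$ and $\eta$.

**Proof** Let $Z_b(\eta)$ denote the set (3.1) without the restriction $\|x\|\le R$, and write $T_\lambda=J_\lambda^{M-b}$. We use the two standard facts
$$\|T_\lambda x-x\|\le\lambda\eta\quad(x\in Z_b(\eta)),\qquad T_\lambda y\in Z_b\big(\|y-T_\lambda y\|/\lambda\big)\quad(y\in X). \tag{3.2}$$
With $\delta$ from Lemma 2.8, put
$$K=\frac1{4\delta}\ge2,\qquad\kappa=\log_2K,\qquad\gamma=\frac1{3+\kappa}.$$

*Step 1. If $Z_b(\eta)$ contains an $r$-frame, then $Z_b(K\eta)$ contains a $2r$-frame with the same point $a_0$.*

Take $\lambda=\delta r/\eta$, and let $u_1,u_2$ be orthonormal vectors parallel to the plane of the frame. By (3.2) and Lemma 2.8, $T_\lambda$ moves each point $a_0+2ru_i$ by at most $r/4$ in $\|\cdot\|$, hence by at most $r/2$ in $|\cdot|$. Their images form a $2r$-frame with $a_0$. They belong to $Z_b(r/(4\lambda))=Z_b(K\eta)$.

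*Step 2. There is $\eta_0>0$ such that no set $Z_b(\eta_0)$ with $\|b\|\le R$ contains an $r$-frame with $1\le r\le2$ and $\|a_0\|\le R+1$.*

Otherwise we find such frames in $Z_{b_n}(1/n)$ with $\|b_n\|\le R$. Put $T=J_1^M$. Each point $a$ of the $n$-th frame satisfies $\|T(a+b_n)-a\|\le1/n$. If $b\in W$ is the class of $(b_n)$, then $T(\cdot+b)$ has three non-collinear fixed points. By Lemma 2.7, $I-T$ is constant. The graph of $M$ is $\{(Tx,x-Tx):x\in X\}$, so $M$ is constant, a contradiction.

*Step 3. A triangle with vertices in (3.1) has Euclidean inradius at most $C\eta^\gamma$.*

Suppose the triangle contains a Euclidean disc of radius $s\in(0,1]$. Let $\mu=\lambda\eta\le1$. Apply Lemma 2.3 first on a side, and then on the segments joining that side to the opposite vertex. It shows that $T_\lambda$ moves every point of the triangle by at most $C_R\mu^{1/4}$, where $C_R\ge1$ depends only on $R$.

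Choose $\lambda$ so that $C_R\mu^{1/4}=s/16$. Apply $T_\lambda$ to the center of the disc and to the ends of two perpendicular radii. We obtain an $s$-frame with $\|a_0\|\le R+1$. By (3.2) it lies in $Z_b(C'\eta s^{-3})$, where $C'$ depends only on $R$.

Use Step 1 exactly $k$ times, where $1\le2^ks<2$. Since $K^k\le Ks^{-\kappa}$, Step 2 gives
$$\eta_0\le KC'\eta\,s^{-3-\kappa}.$$
Hence $s\le C\eta^\gamma$. All the inradii in question are bounded in terms of $R$, so the restriction $s\le1$ is removed by enlarging $C$.

*Step 4.* Let the set (3.1) have Euclidean diameter $\ell>0$, and choose two of its points at distance at least $\ell/2$. A third point at distance $d$ from their line forms with them a triangle of area at least $\ell d/4$ and perimeter at most $3\ell$. Its inradius is at least $d/6$. By Step 3, $d\le6C\eta^\gamma$. ∎

We now turn to the inertial forward-backward method.

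**Theorem 3.2** Let $X$ and $\gamma$ be as in Theorem 3.1, and put $\beta=1/(2-2\gamma)>1/2$. Let $A:X\to X$ be $\alpha$-isa and let $B$ be m-accretive, with $(A+B)^{-1}(0)\ne\emptyset$. Let $0<r\le\alpha$, $0\le\theta\le1/8$, $x_0,x_1\in X$, and
$$\begin{cases}y_n=x_n+\theta(x_n-x_{n-1}),\\ x_{n+1}=J_r^B(y_n-rAy_n),\quad n\ge1.\end{cases}$$
Then $\{x_n\}$ converges strongly to a zero $z$ of $A+B$, and
$$\|x_{n+1}-x_n\|+\operatorname{dist}\big(0,(A+B)x_{n+1}\big)=O(n^{-\beta}).$$
Moreover, the tail $\{x_m:m\ge n\}$ lies within $O(n^{-\beta\gamma})$ of a line through $z$, which may depend on $n$.

**Proof** Put $T=J_r^B(I-rA)$. Its fixed points are the zeros of $A+B$. For $u,v\in X$ let $D=r(Au-Av)$. By (2.2) and the inverse strong accretivity of $A$,
$$\|u-v-D\|^2\le\|u-v\|^2-(1-3\varepsilon)|D|^2 .$$
By (2.2) and the accretivity of $B$,
$$\|Tu-Tv\|^2\le\|u-v-D\|^2-(1-\varepsilon)|u-v-D-(Tu-Tv)|^2 .$$
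Since $(1-3\varepsilon)/2\ge1/3$, it follows that
$$\|Tu-Tv\|^2\le\|u-v\|^2-\tfrac13|(u-v)-(Tu-Tv)|^2. \tag{3.3}$$
Until the last paragraph we use only (3.3), the relation $x_{n+1}=Ty_n$ and the existence of a fixed point. Constants $C$ are independent of $m$ and $n$.

Put $d_n=x_n-x_{n-1}$. If $T=I$, then $d_{n+1}=\theta d_n$ and the conclusions are immediate. We may therefore assume that $I-T$ is nonconstant.

*Strong convergence.* By (3.3), Lemma 2.9 applies to $\xi_n=x_n-z$ for each fixed point $z$. Denote this energy by $E_n(z)$. It follows that $\{x_n\}$ is bounded and $d_n\to0$.

For $n\ge2$ the lemma also applies to $\xi_n=d_n$, by taking $u=y_n$ and $v=y_{n-1}$ in (3.3). Denote this second energy by $v_n^2$. Then $v_n$ decreases to zero, and
$$\sup_{m\ge n}\|d_m\|\le5v_n,\qquad\sum_{m\ge n}|d_m-d_{m-1}|^2\le20v_n^2,\qquad v_n^2\le C\big(|d_n|^2+|d_{n-1}|^2\big). \tag{3.4}$$
If some $v_n$ vanishes, the sequence is eventually constant. So assume $v_n>0$ and put $w_n=v_n^\gamma$. Note that $v_n\le Cw_n$.

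For $m\ge n$,
$$\|x_m-Tx_m\|\le\|d_{m+1}\|+\theta\|d_m\|\le Cv_n .$$
Theorem 3.1, applied to $I-T$, places the bounded set $\{x_m:m\ge n\}$ within $Cw_n$ of a line. Hence $\{x_n\}$ is relatively compact. A cluster point $z$ is fixed by $T$. The decreasing sequence $E_n(z)$ has a subsequence tending to zero, so $x_n\to z$.

Apply Theorem 3.1 again, now to the tail together with $z$, and translate the line. We find that the tail lies within $Cw_n$ of a line $z+\mathbb Re$, where $\|e\|=1$.

*The motion along the line is almost monotone.* The numbers $b_m=(E_m(z)/(1-\theta))^{1/2}$ decrease. With $a_m=\|x_m-z\|$, the definition of $E_m$ gives
$$|b_m^2-a_m^2|\le C\big(a_m|d_m|+|d_m|^2\big),$$
and hence $|b_m-a_m|\le C|d_m|$. Thus, for fixed $n$ and all $m\ge n$, there are signs $s_m$ with $\|x_m-z-s_mb_me\|\le Cw_n$.

If $s_{m+1}\ne s_m$, then $b_m+b_{m+1}\le\|d_{m+1}\|+Cw_n\le Cw_n$. From the first sign change onward, all the $b_m$ are therefore at most $Cw_n$, and their signs may be changed at the cost of enlarging $C$. Replacing $e$ by $s_ne$, we obtain
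$$x_m-z=b_me+q_m,\qquad|q_m|\le Cw_n\qquad(m\ge n). \tag{3.5}$$

*The rate.* By (3.5), summation by parts, the Cauchy–Schwarz inequality and (3.4),
$$\begin{aligned}\sum_{m=n+1}^{2n}|d_m|^2&=\sum_{m=n+1}^{2n}(b_m-b_{m-1})\langle d_m,e\rangle+\sum_{m=n+1}^{2n}\langle d_m,q_m-q_{m-1}\rangle\\&\le Cv_n+Cw_n\Big(v_n+\sum_{m=n+1}^{2n-1}|d_{m+1}-d_m|\Big)\\&\le Cv_n+C\sqrt n\,v_n^{1+\gamma}.\end{aligned}$$
The last inequality in (3.4) and the monotonicity of $v_n$ now give
$$nv_{2n}^2\le C\big(v_n+\sqrt n\,v_n^{1+\gamma}\big).$$
Put $t_n=n^\beta v_n$. Since $\beta\le1$ and $\beta(1-\gamma)=1/2$, we have
$$t_{2n}^2\le C\big(t_n+t_n^{1+\gamma}\big).$$
Because $1+\gamma<2$, the sequence $\{t_{2^k}\}$ is bounded. By monotonicity, $v_n=O(n^{-\beta})$. This proves the estimates for $d_n$ and for the tails.

Finally,
$$\frac{y_n-x_{n+1}}r+Ax_{n+1}-Ay_n\in(A+B)x_{n+1}.$$
The mapping $A$ is $(1/\alpha)$-Lipschitz, so this vector has norm $O(v_n)$. ∎

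## 4. Applications

In the two theorems below, $X$, $\gamma$ and $\beta$ are as in Section 3.

### 4.1. Application to Fixed Point Problems

**Theorem 4.1** Let $S:X\to X$ be nonexpansive, with $S\ne I$ and $\operatorname{Fix}S\ne\emptyset$.

(i) The set $\operatorname{Fix}S$ is contained in a line. Every bounded sequence with $x_n-Sx_n\to0$ is relatively compact.

(ii) Let $0<\lambda\le2/3$ and $0\le\theta\le1/8$. The iteration
$$y_n=x_n+\theta(x_n-x_{n-1}),\qquad x_{n+1}=(1-\lambda)y_n+\lambda Sy_n$$
converges strongly to a fixed point, and $\|x_n-Sx_n\|=O(n^{-\beta})$.

**Proof** Part (i) follows from Theorem 3.1 for $M=I-S$ by letting $\eta\to0$. For (ii), inequality (2.2) gives
$$\|(1-\lambda)p+\lambda q\|^2\le(1-\lambda)\|p\|^2+\lambda\|q\|^2-(1-\varepsilon)\lambda(1-\lambda)|p-q|^2 .$$
Since $(1-\varepsilon)(1-\lambda)/\lambda\ge1/3$, the mapping $T=(1-\lambda)I+\lambda S$ satisfies (3.3). The proof of Theorem 3.2 applies. ∎

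In particular, every proper nonexpansive retract of $X$ lies in a line. So the projection methods that [23] derives in Hilbert space have no counterpart in $X$ based on nonexpansive retractions onto proper constraint sets of dimension at least two.

### 4.2. Application to the Inertial Proximal Point Method

With steps of sufficiently fast polynomial growth, hypothesis (1.4) becomes a conclusion.

**Theorem 4.2** Let $B$ be m-accretive on $X$ with $B^{-1}(0)\ne\emptyset$. Let $0\le\theta\le1/8$, and let $r_n>0$ be nondecreasing with $\sum r_n^{-\gamma}<\infty$. Then the iteration
$$y_n=x_n+\theta(x_n-x_{n-1}),\qquad x_{n+1}=J_{r_n}^By_n$$
satisfies $\sum\|x_{n+1}-x_n\|<\infty$ and converges strongly to a zero of $B$.

**Proof** If $B$ is constant, then $B=0$ and the claim is clear. Otherwise fix a zero $z$. Each resolvent satisfies (3.3), so Lemma 2.9 shows that $\{x_n\}$ is bounded. Hence the vector $(y_n-x_{n+1})/r_n\in Bx_{n+1}$ has norm at most $C/r_n$.

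For $n\ge3$ put $w_n=r_{n-2}^{-\gamma}$. By Theorem 3.1, the points $x_{n-1}$, $x_n$, $x_{n+1}$, and therefore $y_n$, lie within $Cw_n$ of a line through $z$. Write
$$p=x_{n+1}-z=se+O(w_n),\qquad q=y_n-z=te+O(w_n),$$
where $\|e\|=1$ and $s\ge0$.

Accretivity gives $\langle q-p,Jp\rangle\ge0$, so every point of the segment $[p,q]$ has norm at least $\|p\|$. If $t\ge0$, this implies $t\ge s-O(w_n)$. If $t<0$, the segment passes within $O(w_n)$ of the origin, so $\|p\|=O(w_n)$. In both cases,
$$\|q-p\|\le\|q\|-\|p\|+Cw_n .$$
With $d_n=x_n-x_{n-1}$, it follows that
$$\|d_{n+1}\|\le\|q-p\|+\theta\|d_n\|\le\|x_n-z\|-\|x_{n+1}-z\|+2\theta\|d_n\|+Cw_n .$$
Summation gives $\sum\|d_n\|<\infty$, since $2\theta<1$ and $\sum w_n<\infty$. The limit is a zero because the graph of $B$ is closed. ∎

### 4.3. Limits of the Results

**Remark 1** Theorem 3.1 fails in the Euclidean plane. For the maximal monotone operator $Mx=e^{-1/|x|}x$, the $\eta$-approximate zeros fill a disc of radius comparable to $1/\log(1/\eta)$ as $\eta\to0$.

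**Remark 2** The rate in Theorem 3.2 fails for the Hilbert norm. On complex $\ell_2$, regarded as a real space, take $A=0$, $(Bx)_k=i2^{-k}x_k$, $r=1$, $\theta=0$ and the starting point $(1/k)_k$. After $n=4^k$ steps the residual is at least $e^{-1/2}2^{-k}/k$, which has order $1/(\sqrt n\log n)$.

**Remark 3** In no nonzero Banach space can the line be replaced by the solution set. Take a unit vector $e$, a norming functional $f$, and a nonexpansive $\varphi:\mathbb R\to\mathbb R$ such that $t-\varphi(t)$ vanishes only at $0$, and there to infinite order. Then $Mx=x-\varphi(f(x))e$ is m-accretive with the unique zero $0$, but $\|M(te)\|=o(|t|^k)$ for every $k$.

**Remark 4** In no Banach space of dimension at least two can Theorem 3.1 hold with $\gamma>1/2$. Indeed, $Mx=\|x\|x$ is m-accretive, and its $\eta$-approximate zeros fill the ball of radius $\sqrt\eta$. We do not know whether exponents arbitrarily close to $1/2$ occur for suitable norms.
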